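# The Exact Types Center of a Tree Has a Closed Form Only up to Three Branch Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—On an extended star network, under the SI model with exponential waiting times, the maximum likelihood (ML) rumor source is known to lie within logarithmic distance of the *types center*, a one-line formula in the arm lengths. We determine how far this result extends to other trees. We fix a tree shape with $b$ branch points and let all its path lengths grow in proportion to $n$. We derive the *exact types center* and prove that every ML source is within a bounded distance of such a center. We then find its algebraic degree, which can be exponential in $b$, and prove that its Galois group is the full symmetric group. The center has a closed form if and only if $b\le3$. For $b\ge4$, every formula in radicals misses the ML source by $\Omega(n)$ hops on some patterns, as does every scale-equivariant formula that also uses exponentials and logarithms. For $b\ge2$, coming within $n^{1-\delta}$ hops takes at least $(1-o(1))\log_2\log_2 n$ arithmetic operations and comparisons in the worst case. Away from ties, Newton's method matches this order.

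**Index Terms**—Rumor source identification, Maximum likelihood, Method of types, Lower bounds, Galois groups, Trees

## 1 Introduction

A snapshot of an infection shows which nodes were reached, but not in what order. The likelihood of a candidate source is therefore a sum over many histories, and much of the work on source identification seeks a simple center that can stand in for its maximizer.

On regular trees the rumor center is exactly the ML estimator [1]. Its detection probability is studied in [2], and confidence sets are constructed in [3]. For irregular trees with a known observation time, [4] writes the likelihood as an iterated integral and proposes an approximation by starlike trees.

Our starting point is the types center of Spencer and Srikant [5] and its analysis by Kesavareddigari, Spencer, Eryilmaz and Srikant [6]. On an extended star whose longest infected arm has length $k_1$, and whose other arms have mean length $\mu_{-1}$, this center lies $(k_1-\mu_{-1})/2$ hops along the longest arm. Theorem 1 of [6] states that when all lengths are multiplied by $n$, the center is within $O(\log n)$ of the ML source. For general trees, [6] proposes the relative-leaf counting algorithm, a heuristic that averages arm lengths at every branch point. An extension to hypertrees appears in [7].

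In this work, we ask which trees admit an estimator with both virtues of the star formula, namely a closed form and a sublinear distance to the ML source. Arithmetic alone suffices only for stars. Radicals and logarithms reach two and three branch points, and no scale-equivariant closed form reaches four. As in [6, Theorem 1], our statements concern deterministic patterns and the distance to the ML source.

Several of our tools come from other areas. The equations for the center are a version of the fixed-energy equations of Abrams and Kenyon [8], and our count of their solutions adapts arguments from [8] and [9]. Such counts are known in statistics as ML degrees [10]. Bajaj [11] used Galois theory to rule out a formula for the Fermat–Weber point. We compute Galois groups through monodromy, as in [12], and treat exponentials and logarithms by the classical differential algebra presented in [13]. A doubly logarithmic lower bound for approximating square roots is proved in [14]. Our main technical step is to determine the Galois group for every tree shape.

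In Sections 2.1–2.3, we give the model and derive the exact types center. In Section 2.4, we bound its distance to the ML source, and in Section 2.5, we compare it with the heuristic of [6]. Section 3.1 determines its degree and Galois group. Sections 3.2 and 3.3 prove the lower bounds.

## 2 Source Estimation in Trees with Several Branch Points

### 2.1 Model

A *shape* is a finite tree with no node of degree two and with $b\ge1$ nodes of degree at least three, called *branch points*. Its $m$ leaves are *tips*, and its edges are *segments*. A segment ending in a tip is an *arm*, and any other segment is a *link*.

Given a vector $k=(k_e)$ of positive integers, replace each segment $e$ by a path of $k_e$ edges. The result is the infection pattern $I$. In the underlying network, each arm continues beyond its tip as an infinite uninfected path. Extended stars are the case $b=1$.

The infection crosses edges after independent exponential waiting times of mean one. Let $P(z;k)$ be the probability that an infection started at $z$ equals $I$ at some time. An *ML source* is a maximizer of $P(z;k)$. We study $k=n\kappa$ for large $n$, so that links grow along with arms. Positive constants $c,C$ may change from line to line and never depend on $n$.

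### 2.2 ML Source Estimation

A *flow* $\theta$ assigns a real number to each directed segment, changes sign under reversal, and has zero net outflow at every branch point. It is determined by its outward values $\theta_1,\dots,\theta_m$ on the arms, which sum to zero. Unit flows along tip-to-tip paths span the space of flows.

Fix a segment $e$, directed from $u$ to $v$, and direct every other segment away from $e$. Let $\Theta_e$ be the bounded convex set of flows with $|\theta_e|<1$ and $\theta_f>-1$ for $f\neq e$. Define

$$F_x(\theta)=x\ln(1-\theta_e)+(k_e-x)\ln(1+\theta_e)+\sum_{f\ne e}k_f\ln(1+\theta_f),\tag{1}$$

and $\beta(\theta)=\prod_{j=1}^m(1+\theta_j)^{-1}$.

**Lemma 1.** *Let $z$ be the node of $e$ at distance $x$ from $u$. For every $\theta\in\Theta_e$,*

$$P(z;k)\le \exp(-F_x(\theta)),\tag{2}$$

$$P(z;k)=\frac{m}{(2\pi)^{m-1}}\int_{\mathbb R^{m-1}}\exp(-F_x(\theta+i\omega))\,\beta(\theta+i\omega)\,d\omega.\tag{3}$$

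*Here $\omega$ ranges over flows, with the values on $m-1$ arms other than $e$ as coordinates.*

*Proof of Lemma 1.* Each new infection occurs along a uniformly chosen boundary edge of the infected set. Extend $\theta$ along the infinite arms. Its values on these boundary edges sum to zero, so multiplying the probability of each edge $f$ by $1+\theta_f$ defines another Markov chain. Every history leading to $I$ has its probability multiplied by $\exp(F_x(\theta))$. This gives (2).

For (3), let $I_t$ be the infected set at time $t$. State $I$ has mean holding time $1/m$, so

$$P(z;k)=m\int_0^\infty\Pr\{I_t=I\}\,dt.$$

Let $T_j'$ and $T_j$ be the infection times of tip $j$ and of the next node beyond it. Then

$$\Pr\{I_t=I\}=\mathbb E\prod_j \mathbf 1\{T_j'\le t\}\exp(-(t-T_j')),$$

which is the joint density of $(T_1,\dots,T_m)$ at $(t,\dots,t)$. Hence $P(z;k)/m$ is the value at zero of the continuous density of $(T_j-T_m)_{j<m}$.

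By independence of the waiting times, the Laplace transform of this vector is

$$\mathbb E\exp\Big(-\sum_j\theta_jT_j\Big)=\exp(-F_x(\theta))\beta(\theta).$$

It is integrable in $\omega$, since each coordinate arm contributes a factor $O((1+\omega_j^2)^{-1})$. Fourier inversion gives (3). □

### 2.3 Derivation of the Exact Types Center

From now on, $k$ may be any positive real vector. For each segment $e$, let

$$W_e=\max_{\theta\in\Theta_e,\ \theta_e=0}\ \sum_{f\ne e}k_f\ln(1+\theta_f).\tag{4}$$

The objective has a negative definite Hessian and tends to $-\infty$ at the boundary. It has a unique maximizer $\theta^e$, which is analytic in $k$. We call $s_f=1+\theta^e_f$ the *speed* of $f$.

Deleting $e$ leaves two *sides*. By stationarity along tip-to-tip paths, the sum of $k_f/s_f$ along a directed path from a node $w$ to a tip does not depend on the tip. We call this sum the *age* $a_w$. Tips have age zero. Thus

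$$s_f\,(a_w-a_{w'})=k_f\quad\text{for each segment } f=(w,w')\ne e,\tag{5}$$

$$\sum_{f\text{ out of }w}s_f-\sum_{f\text{ into }w}s_f=q_w\quad\text{for each branch point }w.\tag{6}$$

The sums omit $e$. The weight is $q_w=\deg w-1$ if $w$ is an end of $e$, and $q_w=\deg w-2$ otherwise.

Write $A_u,A_v$ for the ages of the ends of $e$, and put

$$x_e=\frac{k_e+A_v-A_u}{2}.\tag{7}$$

At $\theta^e$, the derivative of $F_x$ along a tip-to-tip unit flow through $e$ is $k_e-2x+A_v-A_u$. So $\theta^e$ is a critical point of $F_{x_e}$.

Call $e$ *feasible* if $0\le x_e\le k_e$, and *optimal* if it minimizes $W_e$ among feasible segments. An **exact types center** is the point at distance $x_e$ from $u$ on an optimal segment $e$. We call $k$ *regular* if only one segment is optimal.

The ages, $x_e$ and $W_e$ are homogeneous of degree one in $k$. On a star, $A_u=\mu_{-1}$ and $A_v=0$, so (7) is the formula of [5].

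To compare segments, define

$$G_e(\theta)=\min_{0\le x\le k_e}F_x(\theta)=k_e\ln(1-|\theta_e|)+\sum_{f\ne e}k_f\ln(1+\theta_f).$$

This function is strictly concave and attains a maximum $V_e$ on $\Theta_e$. As a function of $k$, $V_e$ is convex and hence continuous. By (2), every node of $e$ has likelihood at most $\exp(-V_e)$.

**Lemma 2.**

*a) The optimal segments are exactly the minimizers of $V_e$, and they satisfy $V_e=W_e$.*

*b) The regular vectors form an open dense set.*

*c) For each arm $e$, the vectors for which $e$ is the only optimal segment and $0<x_e<k_e$ form a nonempty open cone $\mathcal C_e$.*

*Proof of Lemma 2.* a) If $e$ is feasible, then $G_e\le F_{x_e}\le W_e$, with equality at $\theta^e$. So $V_e=W_e$. It remains to show that a minimizer $e$ of $V_e$ is feasible.

Let $\theta$ maximize $G_e$, and suppose that $\theta_e\ne0$. Name the ends so that $\theta_e<0$. Near $\theta$, the function $G_e$ equals $F_0=\sum_fk_f\ln(1+\theta_f)$, with all segments directed away from $u$. Thus $\theta$ is the unique maximizer of $F_0$ on its domain.

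If $u$ is a tip, adding flow from $u$ to another tip increases $F_0$, which is impossible. If $u$ is a branch point, some segment $e'$ leaving $u$ has $\theta_{e'}>0$. We have $G_{e'}\le F_0$, with equality only at flows that are nonpositive on $e'$. Hence $V_{e'}<V_e$, again a contradiction.

So $\theta=\theta^e$. The one-sided derivatives of $G_e$ along tip-to-tip flows through $e$ are $-k_e\pm(A_v-A_u)$. Both are nonpositive, which means that $e$ is feasible.

b) Openness follows from a). If the regular vectors were not dense, some pair $e\ne e'$ would be optimal throughout a ball, and $W_e=W_{e'}$ there. Since $W_{e'}$ does not depend on $k_{e'}$, differentiation gives $\ln(1+\theta^e_{e'})=0$ on the ball.

Branch points have degree at least three, so some tip-to-tip path uses $e'$ and avoids $e$. The linear form $\xi:\theta\mapsto\theta_{e'}$ is therefore nonzero on $\{\theta_e=0\}$. If $-H$ is the Hessian in (4), implicit differentiation gives $\partial\theta^e_{e'}/\partial k_{e'}=\xi^{\top}H^{-1}\xi>0$, a contradiction.

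c) Let $k_e\to\infty$ with the other lengths fixed. The ages $A_u,A_v$ do not change, and $V_e$ does not increase. For $e'\ne e$, send flow $1/2$ along a tip-to-tip path that avoids $e'$ and ends in $e$. This gives $V_{e'}\ge k_e\ln(3/2)-C\to\infty$. □

### 2.4 Error Analysis for the Exact Types Center

**Theorem 1.** *Fix a shape, and let $\mathcal K$ be a single positive vector or a compact set of regular vectors. There is a constant $C$ such that, for every $n\ge1$ and every integer vector $k\in n\mathcal K$, each ML source is within $C$ hops of an exact types center of $k$.*

*Proof of Theorem 1.* We may assume that $n$ is large. Evaluate $F_x$, $V_e$ and $x_e$ at $\kappa=k/n$. After splitting $\mathcal K$ into finitely many compact sets, we may assume that the optimal segments are the same throughout $\mathcal K$. The estimates below are then uniform on $\mathcal K$.

Fix an optimal segment $e$, and let $J(x)=\sup_{\Theta_e}F_x$, a convex function of $x$. For $|x-x_e|\le\varepsilon$ with $\varepsilon$ small, the implicit function theorem gives a smooth maximizer $\theta(x)$, with $\theta(x_e)=\theta^e$.

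Let $-H$ be the Hessian of $F_x$ there, and let $\xi$ be the form $\theta\mapsto\theta_e$. Differentiation gives

$$\theta_e'(x_e)=-2\xi^\top H^{-1}\xi<0,\qquad J'(x)=\ln\frac{1-\theta_e(x)}{1+\theta_e(x)}.\tag{8}$$

Hence $J(x_e)=V_e$, $J'(x_e)=0$ and $J''(x_e)>0$. By convexity, $J(x)\ge V_e+c$ when $|x-x_e|\ge\varepsilon/2$.

Let $P_j$ be the likelihood of the node at distance $j=nx$ from $u$, where $|x-x_e|\le\varepsilon$. Apply (3) with $\theta=\theta(x)$. Along the contour,

$$\big|\exp\big(-n[F_x(\theta+i\omega)-J(x)]\big)\big|\le\prod_{l=1}^{m-1}(1+c\omega_l^2)^{-cn}.$$

So the relative contribution of $|\omega|>n^{-2/5}$ is smaller than every power of $1/n$. In the remaining region, the exponent is $-\frac n2\omega^\top H\omega$, plus a cubic term, plus $O(n|\omega|^4)$. The corrections of relative order $n^{-1/2}$ are odd in $\omega$ and integrate to zero. Therefore

$$P_j=\gamma(x)\,n^{-(m-1)/2}\exp(-nJ(x))\,(1+O(1/n)),\tag{9}$$

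where $\gamma$ is positive and continuous.

By (9), the node nearest $nx_e$ has likelihood at least $c\,n^{-(m-1)/2}\exp(-nV_e)$. Comparing with (2), every ML source lies on an optimal segment $e$ and has $|x-x_e|<\varepsilon/2$.

Finally, compute $P_{j+1}$ on the same contour as $P_j$. The integrand acquires the bounded analytic factor $(1+\theta_e+i\omega_e)/(1-\theta_e-i\omega_e)$, so the same expansion gives

$$\frac{P_{j+1}}{P_j}=\frac{1+\theta_e(x)}{1-\theta_e(x)}+O(1/n).$$

By (8), this ratio exceeds one when $j<nx_e-C$, and is less than one when $j>nx_e+C$. □

### 2.5 Comparison with the Heuristic Types Center

Multiplying (6) by $a_w$ and summing over one side shows that $\sum_wq_wa_w$ is the total length $N$ of that side.

Suppose the side of $u$ has one further branch point $w$, joined to $u$ by a link $f$. Let $K$ be the total length of the arms at $u$ other than $e$. Then $s_f=q_u-K/A_u>0$, and by (5), $A_u$ is the larger root of

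$$(q_uA-K)\big((q_u+q_w)A-N\big)=q_wk_fA.\tag{10}$$

For example, give $u$ arms of lengths $4n$ and $n$, give $w$ two arms of length $n$, and let the link have length $n$. The link is infeasible, since its ends have ages $5n/2$ and $n$. Each short arm is infeasible, since its branch point has age at least $7n/3$.

The long arm is therefore optimal, and (10) gives $A_u=(1+1/\sqrt3)n$. The ML source is at distance

$$\tfrac12\big(3-1/\sqrt3\big)n+O(1)\approx1.211\,n$$

from $u$. The relative-leaf counting algorithm uses the average $3n/2$ in place of $A_u$. On the long arm, its stopping condition [6, (32)] holds only at distance $1.25\,n+O(1)$. Its error is thus linear in $n$ already with two branch points.

## 3 Lower Bounds for Extensions of the Types Center to General Trees

Equation (10) repairs the heuristic at the price of a square root. We now determine when such a repair is possible.

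### 3.1 The Algebraic Degree of the Exact Types Center

Let $u$ be a branch point at an end of $e$. The branch points and links on its side form a tree $\mathcal T$. *Mark* the nodes of $\mathcal T$ that carry an arm other than $e$. Every node of degree at most one in $\mathcal T$ is marked.

A set of links of $\mathcal T$ is *admissible* if each component left by deleting it contains a marked node. Let $D(\mathcal T)$ be the number of admissible sets.

**Theorem 2.** *The age $A_u$ is algebraic of degree exactly $D=D(\mathcal T)$ over the field $\mathbb C(k)$ of rational functions of the lengths. The Galois group of its minimal polynomial is the symmetric group $\mathrm{Sym}(D)$.*

*Proof of Theorem 2.* For the sake of an induction, we allow arbitrary weights $q_w>0$ and any marked tree whose nodes of degree at most one are marked. This class is closed under contracting a link, where weights add and the new node is marked if either end was.

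Let $K_w$ and $\sigma_w$ be the total length and total speed of the arms at a marked node $w$, omitting $e$. Set both to zero at unmarked nodes. For a link $f=(w,w')$, write $\ell_f=a_w-a_{w'}$. Equations (5) and (6) become

$$\sigma_w+\sum_{f\text{ out of }w}s_f-\sum_{f\text{ into }w}s_f=q_w,\tag{11}$$

$$s_f\ell_f=k_f\quad(f\text{ a link}),\qquad\sigma_wa_w=K_w\quad(w\text{ marked}).\tag{12}$$

Equation (11) defines a complex affine space $Y$ of triples $(a,s,\sigma)$. Equation (12) defines a polynomial map $\Phi$ from $Y$ to the space of parameters $((k_f),(K_w))$, which has the same dimension. A solution is *nondegenerate* if $d\Phi$ is invertible there.

**Claim 1.** *For positive parameters there are exactly $D$ complex solutions, all nondegenerate.*

*Proof of Claim 1.* Subtract from (11) its complex conjugate, multiply by $a_w-\bar a_w$, and sum over $w$. Using (12), we obtain

$$\sum_f k_f\frac{(\operatorname{Im}\ell_f)^2}{|\ell_f|^2}+\sum_{w\text{ marked}}K_w\frac{(\operatorname{Im}a_w)^2}{|a_w|^2}=0.$$

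So every solution is real.

Given a solution, orient each link toward its younger end. Since $q_w>0$, every node has an outgoing link or has $\sigma_w>0$. It follows that no unmarked node is a sink and that all ages are positive.

Conversely, fix an orientation with no unmarked sink. Consider the nonempty convex set of age vectors that decrease along it and are positive at marked nodes. All ages are positive on this set. The solutions in it are the critical points of

$$\sum_fk_f\ln|\ell_f|+\sum_{w\text{ marked}}K_w\ln a_w-\sum_wq_wa_w.$$

This function has a negative definite Hessian, and tends to $-\infty$ at the boundary and at infinity. So there is exactly one such solution, and it is nondegenerate.

It remains to count the orientations. For arbitrary markings, their number and $D$ both satisfy

$$X(\mathcal T)=X(\mathcal T/f)+X(\mathcal T_1)X(\mathcal T_2),$$

where $\mathcal T_1,\mathcal T_2$ are the components of $\mathcal T-f$. For $D$, split according to whether $f$ is deleted. For orientations, orient the other links first. Then $f$ has two, one or no valid directions according as two, one or none of its ends are marked or already have an outgoing link. The two counts agree on a single node, so they are equal. □

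Positive parameters are Zariski dense, so $\Phi$ has degree $D$, and no parameter has more than $D$ nondegenerate solutions. Let $U$ be the set of parameters with exactly $D$. It is constructible and open, hence Zariski open.

The nondegenerate solutions form a $D$-sheeted cover of $U$. Its monodromy group $\Gamma$ equals the Galois group of $\Phi$ [12]. The cover is Zariski open in $Y$, so it is connected and $\Gamma$ is transitive.

We label the sheets by letting all links have length zero. For a set $B$ of nodes, let $K_B$ and $q_B$ be the sums over $B$, and put $\mu_B=K_B/q_B$. Given an admissible set $\pi$ and a link $f$, let $B$ and $B'$ be the components containing the tail and head of $f$ after $\pi\cup\{f\}$ is deleted. Define the nonzero linear form

$$L_{\pi,f}(K)=\mu_B-\mu_{B'}.$$

**Claim 2.** *Let all $k_f=0$, let $K$ be positive, and suppose that $L_{\pi,f}(K)\neq0$ for every $f$. Then there is a nondegenerate solution for which $\ell_f\ne0$ exactly when $f\in\pi$.*

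*Proof of Claim 2.* On each component $Z$ of $\mathcal T-\pi$, set $a_w=\mu_Z$ and $\sigma_w=K_w/\mu_Z$. Set $s_f=0$ on $\pi$. Equation (11) then determines the other speeds.

For $f\in\pi$, we have $\ell_f=L_{\pi,f}\ne0$. For $f\notin\pi$, we have $\ell_f=0$ and $s_f=q_B-K_B/\mu_{B\cup B'}\ne0$.

A vector in the kernel of $d\Phi$ therefore has $\dot s_f=0$ on $\pi$ and $\dot\ell_f=0$ off $\pi$. On each component $Z$, it follows that $\dot a$ is constant and $\sum_{w\in Z}\dot\sigma_w=0$. Summing $\dot\sigma_wa_w+\sigma_w\dot a_w=0$ over $Z$ gives $q_Z\dot a=0$. Hence $\dot a$, $\dot\sigma$ and $\dot s$ all vanish. □

For generic $K$, Claim 2 gives all $D$ sheets, one for each admissible set. They are rational in $K$, and the construction works for all complex $K$ outside finitely many hyperplanes. That set is connected, so the labels are consistent between base points. Note that $\emptyset$ and every singleton $\{f\}$ are admissible.

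**Claim 3.** *For each link $f$, the group $\Gamma$ contains the transposition of $\emptyset$ and $\{f\}$.*

*Proof of Claim 3.* Let $B,B'$ be the components of $\mathcal T-f$, and let $L=\mu_B-\mu_{B'}$. Thus $L=L_{\emptyset,f}=L_{\{f\},f}$.

No other form $L_{\pi,g}$ is proportional to $L$. Such a form would involve every leaf, so its two sets, whose union is connected, would cover $\mathcal T$. Then $\pi\subseteq\{g\}$, and we need only exclude $g\ne f$. In that case, name the components of $\mathcal T-f$ and $\mathcal T-g$ so that $B\subsetneq B_g$ and $B_g'\subsetneq B'$. Compare the coefficients of a leaf in $B$ and a leaf in $B_g'$. Their ratios in the two forms differ, because $q_B/q_{B'}<q_{B_g}/q_{B_g'}$.

Choose a positive $K^*$ at which $L$ vanishes and no other form does. By Claim 2, the $D-2$ other sheets extend as single-valued holomorphic solutions near the parameter $(0,K^*)$.

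Keep $k_g=0$ for $g\ne f$, and seek solutions with ages constant on $B$ and on $B'$. With $s=s_f$, the equations reduce to

$$k_f=s\left(\frac{K_B}{q_B-s}-\frac{K_{B'}}{q_{B'}+s}\right)=L(K)\,s+\left(\frac{K_B}{q_B^2}+\frac{K_{B'}}{q_{B'}^2}\right)s^2+O(s^3).$$

Near $(0,K^*)$, this equation has exactly two small roots. At $k_f=0$ they give the sheets $\{f\}$ and $\emptyset$. When the roots are simple, the kernel computation of Claim 2 shows that the solutions are nondegenerate.

At $K=K^*$, moving $k_f$ once around zero exchanges the two roots and fixes all other sheets. □

**Claim 4.** $\Gamma=\mathrm{Sym}(D)$.

*Proof of Claim 4.* We use induction on the number of links. With no link, $D=1$. With one link, Claim 3 applies.

Otherwise, let $\pi\ne\emptyset$ be an admissible set that omits some link $g$, and choose a link $f\ne g$. The admissible sets omitting $g$ are those of $\mathcal T/g$. By induction, some loop of parameters for $\mathcal T/g$ fixes the sheet $\emptyset$ and carries $\{f\}$ to $\pi$.

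The hyperplane $\{k_g=0\}$ maps linearly onto the parameter space of $\mathcal T/g$, by adding the values of $K$ at the ends of $g$. Lift the loop to this hyperplane. The base point lies in $U$, so the complement of $U$ has real codimension at least two in the hyperplane. We may therefore perturb the lifted loop into $U$.

Along it, a nondegenerate solution has exactly one of $s_g,\ell_g$ equal to zero. So a solution with $\ell_g=0$ keeps this property, and follows the corresponding solution for $\mathcal T/g$.

Thus some element of $\Gamma$ fixes $\emptyset$ and carries $\{f\}$ to $\pi$. Conjugating the transposition of Claim 3 by it gives the transposition of $\emptyset$ and $\pi$. This covers every $\pi$ except possibly the set of all links. Hence $\Gamma$ contains the full symmetric group on at least $D-1$ sheets, and transitivity gives the claim. □

For $D>1$, a point stabilizer is maximal in $\mathrm{Sym}(D)$. So $A_u$ either has degree $D$ or is rational. It is not rational, because it takes different values on the sheets $\emptyset$ and $\{f\}$. Finally, passing from the totals $K_w$ to the individual lengths is a purely transcendental extension, which preserves the degree and the group. This proves Theorem 2. □

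For the rest of the paper, fix an arm $e$ at a branch point $u$ that meets at most one link. The side of $u$ contains all $b$ branch points, and every branch point with an arm is marked. Write $D=D(\mathcal T)$. On the cone $\mathcal C_e$, the exact types center is at $x_e=(k_e-A_u)/2$, which also has degree $D$.

Suppose that $b\ge2$ and that $r$ nodes are marked. Unmarked nodes have degree at least three in $\mathcal T$, so $b-r\le r-2$. Root $\mathcal T$ at a marked node. Any set of links joining marked nodes to their parents is admissible, so

$$2^{b/2}\le2^{r-1}\le D\le2^{b-1}.$$

Table 1 lists the small cases. In particular, $D\ge7$ whenever $b\ge4$.

**TABLE 1: Algebraic degree of the exact types center on $\mathcal C_e$.**

| Branch points $b$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Degree $D$ | 1 | 2 | 4 | 7 or 8 | $\ge8$ |

### 3.2 Performance of Closed-Form Estimators

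A *program* for a fixed shape is a finite decision tree with input $k$. Each step either makes a binary comparison or computes a real number from earlier values and arbitrary real constants. The output is a segment and a real position on it. Rounding is allowed only at the end, where it costs at most one hop.

An *arithmetic program* uses $+,-,\times,\div$. A *closed form* is a program, defined on all positive real inputs, that may also use radicals of any order, $\exp$, $\ln$, and the $j$th smallest real root of a nonzero polynomial of degree at most four. It is *scale-equivariant* if multiplying $k$ by $\lambda>0$ preserves the segment and multiplies the position by $\lambda$. The star formula has this property.

**Theorem 3.** *Fix a shape with $b$ branch points.*

*a) If $b\le3$, a scale-equivariant closed form computes an exact types center. For every regular integer vector $\kappa$, its output on $n\kappa$ is within $O(1)$ hops of every ML source.*

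*b) Let $b\ge4$, and take any closed form that is scale-equivariant or uses neither $\exp$ nor $\ln$. There are a regular integer vector $\kappa$ and $c>0$ such that, for all large $n$, its output on $n\kappa$ is at least $cn$ hops from every ML source. The rays through such $\kappa$ are dense in $\mathcal C_e$. This remains true if the program may extract roots of all polynomials of degree less than $D$.*

*Proof of Theorem 3.* a) Every side has at most two links. By Claim 1, each age is a root of a monic polynomial of degree at most four, whose coefficients are rational in $k$ and have no poles at positive vectors. Which root to take is a semialgebraic condition, so finitely many comparisons decide it.

The speeds, $x_e$ and $W_e$ then follow from (5), (7) and (4). Select an optimal segment, breaking ties in a fixed order, and apply Theorem 1.

b) Consider a polynomial of degree $D\ge5$ whose Galois group contains the alternating group $\mathrm{Alt}(D)$. This property survives a field extension that is purely transcendental, cyclic, or of degree less than $D$. Indeed, $\mathrm{Alt}(D)$ has no nontrivial cyclic quotient and no proper subgroup of index less than $D$. By Theorem 2, no tower of such extensions of $\mathbb C(k)$ contains $x_e$.

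*Scale-equivariant programs.* Take any ball in $\mathcal C_e$. Shrinking it at each step of the program, we may assume that all its points follow the same branch and that all computed values are analytic on it. Adjoining these values to $\mathbb C(k)$ one at a time gives a tower of fields closed under partial differentiation.

A radical gives a cyclic extension, and a polynomial root gives an extension of degree less than $D$. A transcendental exponential or logarithm gives a purely transcendental extension. Two cases remain.

- If $y=\exp h$ is algebraic of degree $N$ over the current field, its norm has logarithmic derivatives $N\partial h$. So $y^N$ is a constant multiple of the norm, and the extension is cyclic.
- If $y=\ln h$ is algebraic of degree $N$, then $y-\operatorname{Tr}(y)/N$ has zero derivatives. So $y$ already lies in the field.

The output therefore differs from the exact types center at some rational point of the ball. Equivariance and Theorem 1 give an error of at least $cn$ along the ray through this point.

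*Programs without $\exp$ and $\ln$.* Let $E\subset\mathbb C$ be the algebraic closure of the field generated by the program's constants. Choose $\kappa\in\mathcal C_e$ with coordinates algebraically independent over $E$. Such vectors are dense. The polynomial of Theorem 2 is defined over $\mathbb Q(k)$, so its specialization at $\kappa$ has group $\mathrm{Sym}(D)$ over $E(\kappa)$.

For large real $n$, the input $n\kappa$ follows a fixed branch. Each computed value is semialgebraic in $n$, so it has a Puiseux expansion in $1/n$. These values generate a tower over $E(\kappa)(n)$ whose steps are cyclic or of degree less than $D$.

Pass to the residue fields, which consist of the limits of bounded elements as $n\to\infty$. In characteristic zero, the residue extension of a cyclic extension is cyclic. Also, a residue degree never exceeds the degree of the extension. So the limit of the output divided by $n$ lies in a tower of the permitted kind over $E(\kappa)$, and cannot equal $x_e(\kappa)$.

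The set of $\kappa\in\mathcal C_e$ for which the rescaled output converges to the exact types center is semialgebraic. It misses a dense set, so it is nowhere dense. At a rational vector outside it, the rescaled distance to the center has a positive limit. Clearing denominators and applying Theorem 1 completes the proof. □

### 3.3 Analysis of Computational Complexity

On a star, a fixed number of arithmetic operations suffices for all $n$. On every other shape, the number must grow. The *depth* of a program is the largest number of steps on one branch.

**Theorem 4.** *Fix a shape with $b\ge2$ and a number $0<\delta<1$.*

*a) There is a compact set $\mathcal K$ of regular vectors with the following property. Any arithmetic program, possibly depending on $n$, whose output is within $n^{1-\delta}$ hops of an ML source for every integer $k\in n\mathcal K$ has depth at least $(1-o(1))\log_2\log_2n$.*

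*b) For every compact set $\mathcal K$ of regular vectors, an arithmetic program of depth $O(\log\log n)$ comes within $O(1)$ hops of every ML source for all integer $k\in n\mathcal K$.*

*Proof of Theorem 4.* a) By Zariski's theorem [15, Ch. 4], the loops in a generic complex line generate the fundamental group of a hypersurface complement. So $x_e$ retains monodromy group $\mathrm{Sym}(D)$ on a generic line.

Integer points of an open cone are Zariski dense. We may therefore take such a line through integer vectors $\kappa^0,\kappa^1$, with the interval $\mathcal K$ between them contained in $\mathcal C_e$. Put

$$X(t)=x_e\big((1-t)\kappa^0+t\kappa^1\big).$$

Let $M(t,y)$ be an irreducible polynomial, of degree $D\ge2$ in $y$, with $M(t,X(t))=0$.

Suppose the program has depth $d\le\log_2\log_2n$, as otherwise there is nothing to prove. Of the $n+1$ inputs $(n-j)\kappa^0+j\kappa^1$, at least $n2^{-d}$ follow one branch. For large $n$, this branch names the arm $e$. Its output is $n\,p_1(t)/p_2(t)$ at $t=j/n$, where $p_1,p_2$ are coprime polynomials of degree at most $2^d$. Scale them so that their largest coefficient has modulus one, and define the polynomial

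$$R(t)=p_2(t)^D\,M\big(t,\,p_1(t)/p_2(t)\big).$$

It has degree at most $C2^d$. We bound it from above and from below.

At the selected inputs, Theorem 1 gives $|p_1/p_2-X|\le Cn^{-\delta}$. Hence $|R|\le C2^{dD}n^{-\delta}$ there. Among these points we can choose $\deg R+1$ with mutual distances at least $c4^{-d}$. Lagrange interpolation then gives, on any fixed disk,

$$|R(t)|\le n^{-\delta}\exp\big(C(d+1)2^d\big).\tag{13}$$

Next, fix a loop in the $t$-plane that permutes the roots $y_1(t),\dots,y_D(t)$ of $M$ without a fixed point. On a fixed neighborhood of the loop, the roots are bounded and at least $3\eta$ apart for some $\eta>0$. The leading coefficient of $M$ is bounded away from zero there.

Let $p$ be one of $p_1,p_2$ with a coefficient of modulus one. The disks of radius $c2^{-d}$ about its zeros have total radius at most $c$. For small $c$, we can move the loop off these disks within the neighborhood, without changing its free homotopy class.

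On the new loop, $|t-\zeta|\ge c2^{-d}\max(1,|\zeta|)$ for each zero $\zeta$ of $p$. By Vieta's formulas, the modulus of the leading coefficient of $p$, multiplied by $\prod_\zeta\max(1,|\zeta|)$, is at least $2^{-2^d}$. So along the loop,

$$|p(t)|\ge\exp\big(-C(d+1)2^d\big).$$

If $p_1/p_2$ stayed within $\eta$ of the set of roots along the whole loop, it would select one root continuously, and that root would return to itself. This is impossible. So at some point of the loop, $p_1/p_2$ is infinite or at least $\eta$ from every root. At that point, $|p_1-y_lp_2|\ge c\max(|p_1|,|p_2|)$ for every $l$, and hence

$$|R(t)|\ge\exp\big(-C(d+1)2^d\big).\tag{14}$$

Combining (13) and (14) gives $(d+1)2^d\ge c\,\delta\ln n$, which proves a).

b) Cover $\mathcal K$ by finitely many small boxes. On each, the optimal segment is fixed, and Newton's method for (4) converges quadratically from a fixed starting point, because the Hessian is nonsingular.

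The program finds a box containing $k/n$ and runs $O(\log\log n)$ Newton steps, each using a bounded number of arithmetic operations. This gives the speeds, and hence $x_e(k/n)$, to accuracy $1/n$. Theorem 1 completes the proof. □

## 4 Conclusion

When all path lengths of a fixed tree shape grow in proportion, the method of types locates the ML source to within a bounded distance, up to ties between segments. The simplicity of the star formula extends much less far. The exact types center is rational for one branch point, has a closed form for two or three, and has none for four or more. Beyond stars and away from ties, $\Theta(\log\log n)$ arithmetic operations are necessary in the worst case and sufficient.

Our lower bounds concern worst-case patterns, and our constants depend on the shape and its proportions. They leave room for simple estimators that perform well on typical infections, as the simulations in [6] suggest for the relative-leaf counting algorithm.
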